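# The Double Sweep Asymmetric Projection Algorithm: Convergence in Finite Dimensions and Divergence in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

For generalized linear/quadratic programs, Tseng's asymmetric projection algorithm gives two iterations, which update the two blocks of variables in opposite orders. Tseng suggested alternating between them but had no convergence proof. We show that in finite dimensions this double sweep converges on every solvable problem, over arbitrary closed convex sets, if its inverse stepsize $\gamma$ exceeds $\max\{\|G\|,\|H\|\}+\frac32\|A\|$. Here $G$ and $H$ are the cost matrices and $A$ is the coupling matrix. The factor $3/2$ cannot be lowered below $(1+\sqrt3)/2\approx1.366$. We then show that finite dimensionality is essential. For every positive value of $\|A\|/\gamma$, however small, there is a solvable problem in Hilbert space on which the iterates tend to infinity in norm. Thus the double sweep, unlike either of its halves, admits no dimension-free bound on its iterates.

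KEY WORDS: variational inequality, asymmetric projection, primal-dual method, double sweep, cyclic monotonicity.

## 1. Introduction

Let $V$ and $W$ be nonempty closed convex sets in Euclidean spaces whose dimensions add up to $n$, and let $G$ and $H$ be symmetric positive semi-definite matrices. We study the problem of finding $x^*=(p^*,w^*)\in V\times W$ such that

$$\langle Qx^*+q,\;x-x^*\rangle\ge0\quad\forall x\in V\times W,\qquad Q=\begin{bmatrix}G&A\\-A^T&H\end{bmatrix},\quad q=\begin{bmatrix}-b\\c\end{bmatrix}.\tag{1.1}$$

Its special cases include linear and convex quadratic programs, and problems of optimal control in discrete time [Tse90, §5]. Our standing assumption is the following.

**Assumption A:** The problem (1.1) has a solution.

Fix $\gamma>0$ and write $[\cdot]_V$ for the orthogonal projection onto $V$. From his asymmetric projection (AP) algorithm, Tseng [Tse90, §5] derived the *forward sweep*

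$$\begin{aligned}p^{r+1}&=[\,p^r-(Gp^r-b+Aw^r)/\gamma\,]_V,\\ w^{r+1}&=[\,w^r-(Hw^r+c-A^T(2p^{r+1}-p^r))/\gamma\,]_W,\end{aligned}\tag{1.2}$$

and the *backward sweep*

$$\begin{aligned}w^{r+1}&=[\,w^r-(Hw^r+c-A^Tp^r)/\gamma\,]_W,\\ p^{r+1}&=[\,p^r-(Gp^r-b+A(2w^{r+1}-w^r))/\gamma\,]_V.\end{aligned}\tag{1.3}$$

Each converges once $\gamma$ exceeds a bound depending only on $A$, $G$ and $H$. By analogy with Aitken's method for linear equations, Tseng also proposed the following combination. He reported that it is usually faster in practice and left its convergence unproved.

**Double Sweep (DS) Algorithm**

Iter. 0  Choose $x^0=(p^0,w^0)\in V\times W$.

Iter. r+1  Compute $x^{r+1}$ from $x^r$ by (1.2) if $r$ is even, and by (1.3) if $r$ is odd.

With a fixed order, these iterations are now known as instances of the primal-dual methods of Chambolle and Pock [ChP11], Condat [Con13] and Vũ [Vu13]. [For recent stepsize conditions, valid in Hilbert space, see [BUG23], [Upa26].] Each sweep is a proximal point step in a suitable metric [HeY12], so it does not increase the distance, in that metric, to any solution. The two sweeps use different metrics, however. The variable metric results of [CoV13], [LMN23] require the changes of metric, or their increasing parts, to be summable, which excludes the DS algorithm. For the related alternating direction method, random orders have been analyzed on linear systems [SLY20], and alternating orders can fail on nonconvex problems [WYZ19]. We know of no published convergence proof for the DS algorithm.

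We ask whether the double sweep inherits the stability of its two halves, and we find that the answer depends on the dimension. First, we prove that in $\Re^n$ the DS algorithm converges to a solution, for all $V$, $W$, $b$ and $c$ satisfying Assumption A, whenever

$$\gamma>\max\{\|G\|,\|H\|\}+\tfrac32\|A\|.\tag{1.4}$$

Neither polyhedrality, nor an error bound, nor uniqueness of the solution is needed. Second, we prove that in Hilbert space no lower bound on $\gamma/\|A\|$ keeps the iterates bounded, even when $G=H=0$. This is a stronger failure than that of the proximal point algorithm, whose iterates may fail to converge in norm [Gül91] but do converge weakly.

In §2 we rewrite the algorithm in proximal form. In §3 we construct a decreasing function of the steps $x^r-x^{r-1}$. In §4 we combine it with a rank argument to prove convergence. In §5 we give the example in Hilbert space. In §6 we show that (1.4) is nearly sharp, and that convergence can be lost with slower alternation or with more blocks.

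We write $\langle\cdot,\cdot\rangle$ for the inner product and $\|\cdot\|$ for the norm of a vector or an operator. The relation $a\lesssim a'$ means that $a\le Ca'$ for an absolute constant $C$, and $C_n$ denotes a constant depending only on $n$. The indicator function of $V$ is $\delta_V$. Where convenient, we identify $p$ with $(p,0)$ and $w$ with $(0,w)$.

## 2. A Proximal Form of the Algorithm

Suppose that (1.4) holds. The first line of (1.2) says that $p^{r+1}$ minimizes

$$\tfrac12\langle p,Gp\rangle-\langle b,p\rangle+\delta_V(p)+\langle Aw^r,p\rangle+\tfrac12\langle p-p^r,(\gamma I-G)(p-p^r)\rangle,$$

and the other three updates can be rewritten in the same way. Take $(\gamma I-G)^{1/2}p$ and $(\gamma I-H)^{1/2}w$ as new variables, again called $p$ and $w$, and let

$$B=(\gamma I-G)^{-1/2}A(\gamma I-H)^{-1/2}.$$

Then $\|B\|\le2/3$, and the DS algorithm becomes

$$\begin{aligned}p^{r+1}&=\Pi_1(p^r-Bw^r),& w^{r+1}&=\Pi_2(w^r+B^T(2p^{r+1}-p^r)),&&r\text{ even},\\ w^{r+1}&=\Pi_2(w^r+B^Tp^r),& p^{r+1}&=\Pi_1(p^r-B(2w^{r+1}-w^r)),&&r\text{ odd},\end{aligned}\tag{2.1}$$

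where $\Pi_i=(I+\partial\varphi_i)^{-1}$ for closed proper convex functions $\varphi_1,\varphi_2$. Define

$$S(p,w)=(-Bw,B^Tp),\qquad K(p,w)=(Bw,B^Tp),\qquad T(p,w)=\partial\varphi_1(p)\times\partial\varphi_2(w)-S(p,w).$$

The map $S$ is skew-symmetric, $K$ is symmetric, and $T$ is maximal monotone. The zeros of $T$ correspond to the solutions of (1.1).

In §§2–4 we use only the following hypothesis. Our results therefore also cover the Chambolle–Pock method with alternating order.

**Assumption B:** The functions $\varphi_1,\varphi_2$ are closed, proper and convex, $\|B\|\le2/3$, and $T$ has a zero $x^*$.

If $x^0=x^*$ the iterates are constant, so we suppose that $x^0\ne x^*$. For $r,j\ge1$ let

$$v^r=x^r-x^{r-1},\qquad u^r=-v^r-(-1)^rKv^r,\qquad \delta_j=v^{2j}-v^{2j-1}.$$

**Proposition 1** Under Assumption B, we have $u^r\in T(x^r)$ and

$$-\langle u^r,v^r\rangle\ge\tfrac13\|v^r\|^2,\qquad\|u^r\|\le\tfrac53\|v^r\|,\qquad\|v^{r+1}\|\le5\|v^r\|,\qquad\|v^1\|\le5\|x^0-x^*\|.\tag{2.2}$$

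Moreover, for every point $x$,

$$\sum_{r=2j-1}^{2j}\Big(2\langle u^r,x^r-x\rangle+\tfrac13\|v^r\|^2\Big)\le\|x^{2j-2}-x\|^2-\|x^{2j}-x\|^2+2\|\delta_j\|\,\|x^{2j}-x\|.\tag{2.3}$$

**Proof:** The inclusion restates (2.1). The first two inequalities in (2.2) follow from $\|K\|\le2/3$. The other two then follow from $\langle u^{r+1}-u^r,v^{r+1}\rangle\ge0$ and $\langle u^1,v^1+x^0-x^*\rangle\ge0$.

For (2.3), note that $-2\langle v^r,x^r-x\rangle=\|x^{r-1}-x\|^2-\|x^r-x\|^2-\|v^r\|^2$. The terms containing $K$ add up to

$$-2\langle K\delta_j,x^{2j}-x\rangle-2\langle Kv^{2j-1},v^{2j}\rangle,$$

and the last term is at most $\frac23(\|v^{2j-1}\|^2+\|v^{2j}\|^2)$. Q.E.D.

The distance to a solution can thus increase only through the vectors $\delta_j$. Our aim is to prove that $\sum_j\|\delta_j\|<\infty$.

## 3. A Descent Property of the Steps

We first show that the differences of successive steps are square summable. The proof uses the cyclic monotonicity [Roc66] of $\partial\varphi_1$ and $\partial\varphi_2$ separately. Adding up such inequalities along a trajectory is the idea behind Zames–Falb multipliers [ZaF68], [LRP16]. What has to be found here is a suitable set of cycles.

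**Proposition 2** Under Assumption B, there is a nonincreasing sequence $\{\ell_r\}_{r\ge1}$ such that

$$\|v^r\|^2\lesssim\ell_r\lesssim\|v^r\|^2,\qquad\|v^{r+1}-v^r\|^2\lesssim\ell_r-\ell_{r+1}.$$

**Proof:** In (2.1), each block is updated twice in succession. We group these updates by setting $z_0=w^0$ and, for $k\ge1$,

$$(y_k,z_k)=(p^{k-1},p^k)\quad(k\text{ odd}),\qquad(y_k,z_k)=(w^{k-1},w^k)\quad(k\text{ even}).$$

Let $\alpha_k=y_k-z_{k-2}$ and $\beta_k=z_k-y_k$, so that $v^r=\beta_r+\alpha_{r+1}$ is an orthogonal decomposition. By (2.1), for $k\ge2$ the vectors

$$\hat y_k=-\alpha_k+S(z_{k-1}+\beta_{k-1}),\qquad\hat z_k=-\beta_k+Sz_{k-1}\tag{3.1}$$

are subgradients at $y_k$ and $z_k$, respectively, of $\varphi_1$ if $k$ is odd and of $\varphi_2$ if $k$ is even. Put

$$d_k=\alpha_k-\beta_k,\qquad\theta_k=\beta_k-\beta_{k-2},\qquad e_k=2\theta_k+d_k,$$

$$E_k=\langle\hat z_k-\hat y_k,\beta_k\rangle=\langle d_k-S\beta_{k-1},\beta_k\rangle\ge0.$$

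Below we drop the index $k$ from these vectors, and each prime lowers the index by one. For instance, $d''=d_{k-2}$.

*Step 1: four cycles.* Let $k\ge4$, and label the points $y_{k-2},z_{k-2},y_k,z_k$ by $0,1,2,3$. Around any cycle of these points, the sum of the terms ⟨subgradient at a point, that point minus the next⟩ is nonnegative. Adding these sums for the cycles $(2,3)$, $(2,1,3)$, $(2,0,3)$ and $(2,0,1,3)$ gives

$$0\le\Gamma_k:=\langle\hat z''-\hat y'',\,2\beta''+\alpha+\beta\rangle+\langle\hat y-\hat z'',\,2\beta''+3\alpha+3\beta\rangle+4\langle\hat z-\hat y,\beta\rangle.$$

By (3.1),

$$\Gamma_k=4E_k+4E_{k-2}+\langle d''-S\beta'+S\theta',\,e\rangle+\langle-d-\theta+Sd'+3S\beta',\,8\beta+3d-2\theta\rangle.$$

Expand $\Gamma_k+4(E_k-E_{k-2})$, substituting $E_k=\langle d-S\beta',\beta\rangle$. The terms free of $S$ add up to

$$4\|\beta''\|^2-4\|\beta\|^2-3\|d\|^2+\langle d''-\theta,e\rangle.$$

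By skew-symmetry, the terms containing $S$ add up to

$$8\langle S\beta',\alpha\rangle-8\langle S\beta'',\alpha'\rangle+\langle S(\theta'+3d'),e\rangle.$$

Define

$$\begin{aligned}U_k&=8\|\beta\|^2+8\|\beta'\|^2-16\langle S\beta',\alpha\rangle+8E_k+8E_{k-1},\\F_k&=\|e\|^2+6\|d\|^2-\langle e,\;d+2d''+S(e'+5d')\rangle.\end{aligned}$$

Since $\theta=(e-d)/2$, we have shown that

$$U_{k-1}-U_k=F_k+2\Gamma_k\ge F_k.\tag{3.2}$$

*Step 2: descent.* Write $S=\frac23J$, so that $J$ is skew-symmetric and $\|J\|\le1$. For $k\ge3$ let $L_k=U_k+P_k$, where

$$P_k=\tfrac{17}{24}\|e\|^2-\langle e,d\rangle+6\|d\|^2+4\|d'\|^2-3\langle e,Jd'\rangle.$$

Expanding the squares verifies the identity

$$\begin{aligned}F_k+P_{k-1}-P_k={}&\|2d''-\tfrac12e+\tfrac34Je'\|^2+2\|d'-\tfrac14e'+\tfrac1{12}Je\|^2\\&+\big(\tfrac1{24}\|e\|^2-\tfrac1{72}\|Je\|^2\big)+\big(\tfrac7{12}\|e'\|^2-\tfrac9{16}\|Je'\|^2\big).\end{aligned}$$

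The second line is at least $\|e\|^2/36+\|e'\|^2/48$. Together with (3.2), this yields

$$L_{k-1}-L_k\gtrsim\|e\|^2+\|e'\|^2+\|d'\|^2+\|d''\|^2.\tag{3.3}$$

*Step 3: positivity.* Substituting $E_{k-1}=\langle d',\beta'\rangle+\frac23\langle J\beta',\beta-(e-d)/2\rangle$ and completing squares gives

$$\begin{aligned}L_k-8E_k={}&8\|\beta-\tfrac13J\beta'\|^2+6\|d-\tfrac1{12}e-\tfrac23J\beta'\|^2+4\|d'+\beta'+\tfrac38Je\|^2\\&+4\|\beta'\|^2-\tfrac{32}9\|J\beta'\|^2+\tfrac23\|e\|^2-\tfrac9{16}\|Je\|^2-\tfrac13\langle J\beta',e\rangle.\end{aligned}$$

The second line is at least $\frac49\|\beta'\|^2-\frac13\|\beta'\|\|e\|+\frac5{48}\|e\|^2$. This form is positive definite, because $\frac19<\frac5{27}$. Hence $L_k$ is bounded above and below by positive multiples of $\|\beta\|^2+\|\beta'\|^2+\|d\|^2+\|d'\|^2+\|e\|^2$, and therefore also of

$$\|\beta\|^2+\|\beta'\|^2+\|\beta''\|^2+\|\alpha\|^2+\|\alpha'\|^2=\|v^{k-2}\|^2+\|v^{k-1}\|^2+\|\beta_k\|^2.$$

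Set $\ell_r=L_{r+2}$. The first assertion follows from $\|\beta_k\|\le\|v^k\|$ and (2.2). The second follows from (3.3) with $k=r+3$, because $v^{r+1}-v^r=(e_{r+2}+d_{r+2})/2-d_{r+1}$. Q.E.D.

## 4. Convergence in Finite Dimensions

To pass from square summability to summability, we divide the iterations into stages of geometrically growing length. For $i\ge0$ let

$$r_i=2\cdot4^i,\qquad\rho_i=\|x^0-x^*\|+2\sum_{j\le4^i}\|\delta_j\|,\qquad s_i=2^{-i}\rho_i,\qquad\tau_i=\sqrt{\ell_{r_i}}\big/s_i.$$

For $i\ge1$, *stage $i$* is the set $I_i=\{r:r_{i-1}<r\le r_i\}$, which has $\frac324^i$ elements. The next estimates do not use finite dimensionality.

**Proposition 3** Under Assumption B, there is an absolute constant $\lambda\in[\frac12,1)$ such that

$$\tau_i\lesssim1,\qquad\rho_{i+1}-\rho_i\lesssim\tau_i\rho_i,\qquad s_l\lesssim\lambda^{l-i}s_i\quad(l\ge i).\tag{4.1}$$

For $r\in I_i$ we also have

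$$\|x^r-x^*\|\lesssim\rho_i,\qquad\tau_is_i\lesssim\|v^r\|\lesssim s_i,\qquad\sum_{t\in I_i}\|v^{t+1}-v^t\|\lesssim2^is_i.\tag{4.2}$$

**Proof:** Take $x=x^*$ in (2.3). The inner products on the left are then nonnegative, so

$$\|x^{2j}-x^*\|\le\|x^{2j-2}-x^*\|+2\|\delta_j\|.\tag{4.3}$$

Thus $\|x^{2j}-x^*\|\le\rho_i$ for $j\le4^i$. Summing (2.3) now gives $\sum_{r\le r_i}\|v^r\|^2\le3\rho_i^2$, which bounds the odd iterates as well. Since $\ell_r$ is nonincreasing, it also gives $\ell_{r_i}\lesssim s_i^2$, that is, $\tau_i\lesssim1$. The rest of (4.2) follows from Proposition 2, the inequality $s_{i-1}\le2s_i$, and the Cauchy–Schwarz inequality.

Proposition 2 and the Cauchy–Schwarz inequality also give

$$\rho_{i+1}-\rho_i\lesssim2^i(\ell_{r_i}-\ell_{r_{i+1}})^{1/2}\le\tau_i\rho_i.$$

Hence $s_{i+1}^2\le\frac12s_i^2+C(\ell_{r_i}-\ell_{r_{i+1}})$ for an absolute constant $C$. The quantity $s_i^2+C\ell_{r_i}$ therefore falls by at least $s_i^2/2$ when $i$ increases by one. As it is comparable to $s_i^2$, it decreases geometrically. Q.E.D.

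[Since $s_0\lesssim\|x^0-x^*\|$ by (2.2), it follows that $\|u^r\|\lesssim r^{-\vartheta}\|x^0-x^*\|$ for an absolute constant $\vartheta>0$. This remains true in Hilbert space.]

By (4.1), the sequence $\{\rho_i\}$ is bounded if $\sum\tau_i<\infty$. We shall show that a stage with large $\tau_i$ moves appreciably in a direction that is almost orthogonal to the motion in much later stages. In $\Re^n$ this cannot happen often. [The dimension plays a similar role in the rectifiability of self-contracted curves [DDDL15].]

**Proposition 4** Under Assumption B, in $\Re^n$ we have $\sum_i\tau_i\le C_n$.

**Proof:** Fix $\varepsilon\in(0,1]$ and let $g=\lceil C_n\log(2/\varepsilon)\rceil$, with $C_n$ sufficiently large.

*Step 1: later stages.* Let $1\le i<l$ and $t\in I_l$. For $r\in I_i$, monotonicity and Proposition 3 give

$$\langle u^r,x^r-x^t\rangle\ge\langle u^t,x^r-x^t\rangle\ge-C\lambda^{l-i}s_i\rho_l.$$

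Next, sum (2.3) over stage $i$ with $x=x^t$. We have $\|x^{r_i}-x^{r_{i-1}}\|\le2\rho_i$, and the norms of the $\delta_j$ involved add up to at most $\rho_i$. Hence

$$\sum_{r\in I_i}\langle u^r,x^r-x^t\rangle\le C\rho_i\rho_l=C2^is_i\rho_l.$$

The two bounds together control the average of $|\langle u^r,x^r-x^t\rangle|$ over $I_i$. Applying them to two indices $t$, we find that every difference $h$ of two iterates of stage $l$ satisfies

$$\frac1{|I_i|}\sum_{r\in I_i}|\langle u^r,h\rangle|\lesssim(2^{-i}+\lambda^{l-i})\,s_i\rho_l.\tag{4.4}$$

*Step 2: the same stage.* Suppose that $i\ge g$ and $\tau_i\ge\varepsilon$. Let $m=\lfloor\kappa\varepsilon2^i\rfloor$, where $\kappa>0$ is a small absolute constant. Then $1\le m\le|I_i|/4$. For those $r\in I_i$ with $r+m\in I_i$, let

$$D_r=\sum_{t=r}^{r+m-1}\|v^{t+1}-v^t\|.$$

By (4.2), $\sum_rD_r\lesssim\kappa\varepsilon4^is_i$, while $\|v^r\|\gtrsim\varepsilon s_i$. For $\kappa$ small, Markov's inequality shows that at least half of the indices $r\in I_i$ satisfy both $r+m\in I_i$ and $D_r\le\|v^r\|/10$. For such $r$, (2.2) gives $-\langle u^r,v^t\rangle\ge\|v^r\|^2/6$ whenever $r<t\le r+m$. Consequently

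$$|\langle u^r,x^{r+m}-x^r\rangle|\ge m\|v^r\|^2/6\gtrsim\varepsilon^3s_i\rho_i.\tag{4.5}$$

*Step 3: the rank argument.* Suppose that there are $n+1$ stages $i_0<\dots<i_n$, each with $\tau_{i_a}\ge\varepsilon$, such that $i_0\ge g$ and $i_{a+1}-i_a\ge g$.

For $a=n,n-1,\dots,0$ in turn, we choose an index $r\in I_{i_a}$ as in Step 2, and set $u_a=u^r$ and $h_a=x^{r+m}-x^r$. We require in addition that, for each $a'>a$, the number $|\langle u^r,h_{a'}\rangle|$ be at most $4n$ times its average over $I_{i_a}$. This requirement excludes at most a quarter of the indices, so the choice is possible.

Consider the $(n+1)\times(n+1)$ matrix

$$M_{aa'}=\frac{\langle u_a,h_{a'}\rangle}{s_{i_a}\rho_{i_{a'}}}.$$

Its rank is at most $n$. By (4.2), (4.4) and (4.5),

$$|M_{aa'}|\le C,\qquad|M_{aa}|\ge\varepsilon^3/C,\qquad|M_{aa'}|\le Cn\lambda^g\quad(a<a').$$

Every permutation other than the identity selects an entry above the diagonal. Therefore

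$$0=|\det M|\ge(\varepsilon^3/C)^{n+1}-(n+1)!\,nC^{n+1}\lambda^g.$$

The right side is positive by the choice of $g$, a contradiction.

It follows that at most $(n+1)g$ indices $i$ have $\tau_i\ge\varepsilon$. Taking $\varepsilon=2^{-k}$ for $k=0,1,\dots$ and using $\tau_i\lesssim1$, we obtain $\sum_i\tau_i\le C_n\sum_k(k+1)2^{-k}$. Q.E.D.

We can now prove our first main result.

**Proposition 5** Under Assumption B, in $\Re^n$ the sequence generated by (2.1) converges to a zero of $T$. For every zero $x^*$ and all $r\ge1$,

$$\|x^r-x^*\|\le C_n\|x^0-x^*\|,\qquad\operatorname{dist}(0,T(x^r))\le C_n\|x^0-x^*\|/\sqrt r.\tag{4.6}$$

In particular, under Assumption A and (1.4), the DS algorithm converges to a solution of (1.1).

**Proof:** By (4.1) and Proposition 4,

$$\rho_i\le\rho_0\exp\Big(C\sum_l\tau_l\Big)\le C_n\|x^0-x^*\|.$$

With (4.2) and (2.2), this gives (4.6), as well as $v^r\to0$ and $u^r\to0$. It also gives $\sum\|\delta_j\|<\infty$.

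Let $x^\infty$ be a limit point of $\{x^{2j}\}$. The graph of $T$ is closed, so $x^\infty$ is a zero of $T$, and (4.3) holds with $x^\infty$ in place of $x^*$. Hence $\|x^{2j}-x^\infty\|$ converges, necessarily to zero. Since $v^r\to0$, the whole sequence converges to $x^\infty$. Q.E.D.

## 5. Divergence in Hilbert Space

Problem (1.1) and the DS algorithm make sense in real Hilbert spaces. There, if $G=H=0$ and $\|A\|<\gamma$, each sweep used alone converges weakly to a solution [Con13]. Our second main result shows that their alternation need not even be bounded.

**Proposition 6** For every $\gamma>0$ and $\sigma>0$, there is an instance of (1.1) in a separable Hilbert space, with $G=H=0$ and $\|A\|=\sigma\gamma$, such that $0$ is a solution and the DS iterates from some $x^0\in V\times W$ satisfy $\|x^r\|\to\infty$.

We prescribe the iterates and fit the sets to them, as in convex interpolation [Roc66], [THG17]. The iterates have four components. The first is a mixture of damped rotations, which satisfies the required inequalities with a margin. The second oscillates in step with the sweep order, and this allows the third to drift to infinity. The fourth is an epigraph variable.

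**Proof:** By scaling $A$, $b$ and $c$, we may take $\gamma=1$. Fix a sufficiently small $\theta_0>0$. In this proof $i=\sqrt{-1}$, and the constants in $\lesssim$ may depend on $\sigma$ and $\theta_0$.

*Step 1: the rotations.* For $\theta\in(0,\theta_0]$ let

$$\chi=\arctan\big((1+\theta^2)\sin\theta\big),\qquad\omega=\sin\chi,\qquad\mu=\frac{e^{i\theta}\cos\chi}{1+\theta^2}.$$

Then $(1+\theta^2)^2\mu^2-2i\omega\mu=1-\omega^2$. It follows that the functions $Z_k=\mu^k$ and $Y_k=((1+\theta^2)\mu-i\omega)\mu^{k-1}$ of $\theta$ satisfy

$$Z_{k-2}-Y_k+i\omega(2Z_{k-1}-Y_{k-1})=\theta^2Y_k,\qquad Y_k-Z_k+i\omega Z_{k-1}=\theta^2Z_k.\tag{5.1}$$

For small $\theta_0$ we have $\omega\le\sigma$ and $e^{-2\theta^2}\le|\mu|\le e^{-\theta^2}$. Also $Y_{t+1}=\mu^t(1+O(\theta^2))$, with an absolute constant in the $O$-term.

Let $\mathcal L$ be the space of complex functions on $(0,\theta_0]$ that are square integrable for the finite measure $d\nu=d\theta/(\theta\log^2\theta)$, regarded as a real Hilbert space. Put $\Phi(X)=\frac12\int\theta^2|X|^2d\nu$. We claim that, for $5\le t<t'$, $X\in\{Z_t,Y_{t+1}\}$ and $X'\in\{Z_{t'},Y_{t'+1}\}$,

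$$\Phi(X)\lesssim\frac1{t\log^2t},\qquad\Phi(X-X')\gtrsim\Delta(t,t'):=\frac{t'-t}{t\,t'\log^2t}.\tag{5.2}$$

The first bound follows from $|X|\lesssim e^{-t\theta^2}$, on splitting the integral at $\theta=t^{-1/4}$.

For the second, let $j=t'-t$ and $a=\theta_0/(2\sqrt t)$. On $[a,2a]$ we have $|\mu|^t\gtrsim1$ and

$$|\mu|^{-t}|X-X'|\ge|1-\mu^j|-O(\theta^2)\ge|\sin j\theta|-O(a^2).$$

The root mean square of $\sin j\theta$ on $[a,2a]$ is at least an absolute multiple of $\min\{1,ja\}$. This dominates the $O(a^2)$ term when $\theta_0$ is small. Integrating over $[a,2a]$ gives

$$\Phi(X-X')\gtrsim\frac{\min\{1,j^2/t\}}{t\log^2t}\ge\Delta(t,t').$$

*Step 2: the problem.* Both blocks are copies of the real Hilbert space $\mathcal L\times\mathbb C\times\Re\times\Re$. Let $S_0$ multiply the four components by $i\omega$, $i\sigma$, $0$ and $0$. It is skew-adjoint and has norm $\sigma$. With $\kappa\in(0,1]$ small and $\Lambda$ large, both to be chosen, set

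$$A=-S_0,\qquad c=-b=(0,0,0,\Lambda).$$

For $k\ge5$ let $\eta_k=\kappa/(k\log k)$ and $\xi_k=\kappa\sqrt{\log\log k}$, and define

$$\begin{aligned}y_k&=\big(Y_k,\;1+i\eta_k,\;\xi_k,\;h(y_k)/\Lambda\big),&h(y_k)&=\Phi(Y_k)+\sigma\eta_k,\\z_k&=\big(Z_k,\;1,\;\xi_k,\;h(z_k)/\Lambda\big),&h(z_k)&=\Phi(Z_k).\end{aligned}$$

Let $(p_t,w_t)$ be $(y_{t+1},z_t)$ for even $t$ and $(z_t,y_{t+1})$ for odd $t$. Let $V$ be the closed convex hull of $\{0,p_6,p_7,\dots\}$ and $W$ that of $\{0,w_6,w_7,\dots\}$. Since $h\ge0$, the origin solves (1.1).

We claim that the DS algorithm started at $(p_6,w_6)$ generates $x^r=(p_{r+6},w_{r+6})$. As $\xi_k\to\infty$, this will finish the proof. By (1.2)–(1.3), it suffices to show that, for $k\ge7$, the vectors

$$\hat y_k=z_{k-2}-y_k+S_0(2z_{k-1}-y_{k-1})-c,\qquad\hat z_k=y_k-z_k+S_0z_{k-1}-c$$

are outward normals at $y_k$ and $z_k$ to the set of the corresponding block. By (5.1),

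$$\begin{aligned}\hat y_k&=\big(\theta^2Y_k,\;\;\sigma\eta_{k-1}+i(\sigma-\eta_k),\;\;\xi_{k-2}-\xi_k,\;\;-\Lambda-(h(y_k)-h(z_{k-2}))/\Lambda\big),\\\hat z_k&=\big(\theta^2Z_k,\;\;i(\sigma+\eta_k),\;\;0,\;\;-\Lambda-(h(z_k)-h(y_k))/\Lambda\big).\end{aligned}$$

*Step 3: comparison with other iterates.* Let $x\in\{y_k,z_k\}$ be the point of its block at time $t$. Let $x^-$ be the point of the same block at time $t-1$, and $x'$ the one at another time $t'\ge6$. Write the first three components of $x$ as $(X,1+i\eta,\xi)$, and those of $x'$ likewise with primes. The formulas above give

$$-\langle\hat x,x'-x\rangle=\Phi(X'-X)\pm\eta_k(\eta'-\eta)+D(\xi'-\xi)+\frac{(h(x)-h(x^-))(h(x')-h(x))}{\Lambda^2},\tag{5.3}$$

where $D=\xi_k-\xi_{k-2}$ if $x=y_k$ and $D=0$ if $x=z_k$.

Let $N=\min\{t,t'\}$ and $\Delta=\Delta(N,\max\{t,t'\})$, so that $\Delta\gtrsim(N\log N)^{-2}$. We estimate the four terms of (5.3), with constants independent of $\kappa$ and $\Lambda$.

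- The first term is $\gtrsim\Delta$, by (5.2).
- The second has absolute value at most $\eta_N^2\lesssim\kappa^2\Delta$.
- The third is nonnegative if $t'>t$. If $t'<t$, the bound $\xi_{j+1}-\xi_j\lesssim\eta_j$ shows that its absolute value is $\lesssim(t-t')\eta_t\eta_{t'}\le\kappa^2\Delta$.
- The fourth has absolute value $\lesssim\Delta/\Lambda^2$, since each value of $h$ in it is $\lesssim1/(N\log N)$.

Thus (5.3) is nonnegative for all $t$ and $t'$ once $\kappa$ is small and $\Lambda$ is large.

*Step 4: comparison with the origin.* Take $\Lambda$ so large that $|h(x)-h(x^-)|\le\Lambda^2/2$ for all $x$. Then $\langle\hat z_k,z_k\rangle\ge2\Phi(Z_k)-\frac32h(z_k)\ge0$, and

$$\begin{aligned}\langle\hat y_k,y_k\rangle&\ge2\Phi(Y_k)+2\sigma\eta_k-\eta_k^2-(\xi_k^2-\xi_{k-2}^2)-\tfrac32h(y_k)\\&\ge\tfrac12\sigma\eta_k-\eta_k^2-(\xi_k^2-\xi_{k-2}^2).\end{aligned}$$

Both subtracted terms are $\lesssim\kappa\eta_k$, so the right side is nonnegative for small $\kappa$. The normal inequalities therefore hold at all points generating the sets, and hence on their closed convex hulls. Q.E.D.

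The example shows that the constant in the first bound of (4.6) must depend on $n$, even for polytopes and arbitrarily small $\|A\|/\gamma$. Indeed, keep only the origin and the points $p_t,w_t$ with $6\le t\le N$, take their convex hulls, and compress $A$, $b$ and $c$ to the span of these points. This does not increase $\|A\|$, and it preserves all the inner products used above. So the origin is still a solution and the first $N-6$ iterations are unchanged, while $\|x^{N-6}\|/\|x^0\|\to\infty$ as $N\to\infty$.

## 6. Limits on the Stepsize and the Sweep Order

The simplest bilinear problem shows that (1.4) cannot be improved by much, and that the two sweeps cannot be mixed freely.

**Proposition 7** Consider (1.1) with $V=W=\Re$, $A=1$ and $G=H=b=c=0$.

(a) If $\gamma\le(1+\sqrt3)/2$, the DS algorithm fails to converge from some starting point.

(b) For every sufficiently large $\gamma$ there is an $m$ such that repeating $m$ forward sweeps followed by $m$ backward sweeps gives unbounded iterates from some starting point.

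**Proof:** Let $\sigma=1/\gamma$. The forward and backward sweeps are the matrices

$$R_\pm=(1-\sigma^2)I+\sigma\begin{bmatrix}\pm\sigma&-1\\1&\mp\sigma\end{bmatrix}.$$

(a) The product $R_-R_+$ has trace $2-6\sigma^2$ and determinant $(1-\sigma^2)^2$. Its characteristic polynomial takes the value $4-8\sigma^2+\sigma^4$ at $-1$. For $\sqrt3-1\le\sigma\le2$ this value is nonpositive, so there is an eigenvalue at most $-1$. For $\sigma>2$ the determinant exceeds $1$.

(b) Write $\sigma=\sin\chi$. Then $R_\pm=\cos\chi\,(I\cos\chi+J_\pm\sin\chi)$, where $J_\pm^2=-I$ and $\operatorname{tr}(J_-J_+)=-2(1+\sigma^2)/(1-\sigma^2)$. Choose $m$ with $|m\chi-\pi/2|\le\chi/2$. The matrix $(1-\sigma^2)^{-m}R_-^mR_+^m$ has determinant $1$ and trace

$$2\cos^2m\chi-2\,\frac{1+\sigma^2}{1-\sigma^2}\sin^2m\chi\le-2-3\sigma^2+O(\sigma^4).$$

Since $(1-\sigma^2)^m=1-\pi\sigma/2+O(\sigma^2)$, the spectral radius of $R_-^mR_+^m$ is at least $1+(\sqrt3-\pi/2)\sigma+O(\sigma^2)$. This exceeds $1$ for small $\sigma$. Q.E.D.

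The best factor in (1.4) thus lies between $(1+\sqrt3)/2$ and $3/2$. We have not determined its exact value.

Finally, consider the coordinatewise sweeps of [Tse90, §6], applied to an unconstrained problem $Qx=0$ with $Q$ skew-symmetric. Let $K$ be the symmetric matrix that agrees with $Q$ on and above the diagonal. The forward and backward AP iterations are

$$(\gamma I\mp K)(x^{r+1}-x^r)+Qx^{r+1}=0.\tag{6.1}$$

As with the alternating direction method [CHYY16], the result for two blocks does not extend to an arbitrary number of blocks.

**Proposition 8** Let $Q_0$ be the $4\times4$ matrix with $(i,j)$ entry $j-i$. For every $\gamma>6$ there are skew-symmetric matrices $Q$, arbitrarily close to $Q_0$, for which alternating the two iterations (6.1) gives unbounded iterates from some starting point.

**Proof:** Divide all matrices by $\gamma$. The matrix $K_0$ associated with $Q_0$ then has entries $|i-j|/\gamma$ and norm less than $1$. The kernel $\mathcal N$ of $Q_0$ is spanned by $f=(1,-1,-1,1)$ and $g=(-1,3,-3,1)$. Let $Q=Q_0+\eta E$, where $E=fg^T-gf^T$.

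We seek complex vectors $x^1=\xi-\delta$, $x^2=\xi+\delta$ and $x^0=(1-\zeta)x^2$ satisfying the two equations (6.1). Their difference and their sum are

$$(4I+2Q)\delta=\zeta(I-K)x^2,\qquad2Q\xi+4K\delta+\zeta(I-K)x^2=0.$$

For small $\eta$ and $\zeta$, we can eliminate $\delta$ and then the component of $\xi$ orthogonal to $\mathcal N$. A nonzero solution exists if

$$\det{}_{\mathcal N}\big(2\eta E+\zeta M+O(\eta^2+|\zeta|^2)\big)=0,$$

where $M$ is the compression to $\mathcal N$ of $I-2K_0(2I+Q_0)^{-1}K_0$. The matrix $M$ is positive definite, since $\|K_0\|<1$. By Hurwitz's theorem, there are roots $\zeta$ for which $\zeta/\eta$ tends to each eigenvalue of $-2M^{-1}E$ as $\eta\to0$.

Since $Q_0$ has rank two, the skew-symmetric part of $(2I+Q_0)^{-1}$ is a nonzero multiple of $Q_0$. Also $\langle K_0f,Q_0K_0g\rangle=8/\gamma^3\ne0$. So $M$ is not symmetric, and as $\dim\mathcal N=2$ we get $\operatorname{tr}(M^{-1}E)\ne0$. One of the eigenvalues therefore has nonzero real part. For small $\eta$ of the appropriate sign, the corresponding root satisfies $|1-\zeta|<1$. The double sweep then has the eigenvalue $1/(1-\zeta)$, whose modulus exceeds $1$. Q.E.D.
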